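# A Degree Criterion for Nongradient Variational Inequalities in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous map on a closed convex set with nonempty interior in $R^n$, $n\ge 3$, whose variational inequality has a bounded solution set. If $F$ is not a gradient, we prove that the inequality for $F+\nabla h$ is solvable for every smooth compactly supported $h$ if and only if $F$ has nonzero degree. For gradients this is false. The proof rests on an approximation theorem: in dimension at least three, changes of variables and additions of differentials bring a nonclosed continuous 1-form on a relatively compact connected open set uniformly close to any form with the same boundary values. We deduce an exact existence criterion for homogeneous nongradient complementarity problems. After $2n+1$ auxiliary variables are adjoined, it also holds for perturbations by support functions of polytopes.

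## 1. Introduction

Let $S$ be a closed convex set in $R^n$ with nonempty interior, $F:S\to R^n$ a continuous map, and $V$ a multifunction from $S$ into $R^n$. We consider the problem of finding $x\in S$, $y\in V(x)$ such that

$$\langle F(x)+y,\,u-x\rangle\ge 0\qquad\text{for all } u\in S. \tag{1}$$

Equivalently, $0\in F(x)+V(x)+N_S(x)$, where $N_S(x)$ is the outward normal cone. The set of such $x$ is denoted by $\mathrm{SOL}(F+V)$. When $S$ is a cone $K$ with dual cone $K^*$, (1) is the generalized complementarity problem

$$x\in K,\quad y\in V(x),\quad F(x)+y\in K^*,\quad \langle F(x)+y,x\rangle=0. \tag{2}$$

Call $V$ *admissible* if it is upper semicontinuous, with bounded range and nonempty compact convex values. Parida and Sen [1, Theorem 7], extending Karamardian [2], solved (2) on a pointed cone for every admissible $V$ when $F-F(0)$ is positively homogeneous and satisfies a regularity condition. Their motivation was the Kuhn–Tucker system of a nondifferentiable program, in which $V$ is a subdifferential, typically that of a support function. Further sufficient conditions appear in [3, 4]. For maps with a homogeneous leading term, the standard sufficient condition is now that a topological degree be nonzero [5, 6].

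We ask whether the degree condition is necessary. If every admissible $V$ is allowed, this is essentially Hopf's extension theorem. But the terms that motivate (2) are derivatives of one scalar function, and Hopf's theorem does not produce such terms. Indeed, if $F$ is a gradient, critical point theory can force a solution although the degree is zero (Example 1). We show that, for $n\ge3$, this happens only for gradients. Here $F$ is called a *gradient* if $F=\nabla f$ in $\operatorname{int}S$ for some $C^1$ function $f$. For a $C^1$ map, a nonsymmetric Jacobian at a single interior point excludes this.

Section 2 contains the main result, Theorem 1, on the approximation of 1-forms. In Section 3 we deduce the degree criterion for (1) and show that, for $C^1$ maps, the degree is also the only constraint on nondegenerate interior solutions. Section 4 treats the homogeneous problem (2), including support functions. Section 5 gives applications to nonsymmetric matrices, to the mountain pass theorem, and to forms on compact manifolds.

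## 2. An Approximation Theorem

In this section $\Omega$ is a connected, relatively compact open subset of a smooth Riemannian manifold of dimension $n\ge3$. Only $\Omega\subset R^n$ is needed before Corollary 2. All charts lie in $\Omega$.

A *form* is a continuous 1-form on $\bar\Omega$, and $\|\cdot\|$ is the supremum norm. A form is *exact* on an open set if it is the differential of a $C^1$ function there. It is *closed* if it is locally exact in $\Omega$. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\Omega$ that equal the identity outside a compact set. In $R^n$, a map $F$ corresponds to $\alpha=\langle F,dx\rangle$, and the pullback $\Phi^*\alpha$ corresponds to $D\Phi^T(F\circ\Phi)$.

**THEOREM 1.** *Let $n\ge3$, and let $\alpha$ and $\beta$ be forms that agree at every point of $\partial\Omega$. If $\alpha$ is not closed, then for each $\varepsilon>0$ there exist $\Phi\in\mathcal D$ and $h\in C_c^\infty(\Omega)$ such that*

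$$\|\Phi^*\alpha+dh-\beta\|<\varepsilon .$$

We first create a small region in which the form is $x_1dx_2$ up to an exact form. Rapid oscillations in such a region add a prescribed term $a\,dx_3$. We then show that this region can be brought wherever it is needed, at an arbitrarily small cost.

Define the seminorm

$$[\gamma]=\inf\{\|\gamma+dh\|: h\in C_c^1(\Omega)\}.$$

The infimum is the same over $C_c^\infty(\Omega)$. Write $\alpha\succ\beta$ if $\inf_{\Phi\in\mathcal D}[\Phi^*\alpha-\beta]=0$. Theorem 1 asserts that $\alpha\succ\beta$. We use four elementary facts.

(A) If $\Phi:\Omega\to\Omega$ is smooth and equals the identity outside a compact set, then $[\Phi^*\gamma]\le\|D\Phi\|\,[\gamma]$. Hence $\succ$ is transitive. Also, $\alpha\succ\beta_k$ and $[\beta_k-\beta]\to0$ imply $\alpha\succ\beta$.

(B) If $\alpha=df$ on an open set containing the support of $\Phi\in\mathcal D$, then $\Phi^*\alpha-\alpha=d(f\circ\Phi-f)$. Thus $[\Phi^*\alpha-\alpha]=0$.

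(C) Let $a$ be smooth, with compact support in the domain of a coordinate $x_j$, and let $w$ be smooth and periodic with mean $1$. Then

$$[a\,w(Nx_j)\,dx_j-a\,dx_j]=O(1/|N|).$$

To see this, subtract $d(aW(Nx_j)/N)$, where $W$ is a periodic primitive of $w-1$.

(D) Split the coordinates of a chart as $(w,v)$, where $w$ may be absent. Let $\lambda(w)$ and $\chi(v)$ be smooth with values in $[0,1]$. Suppose that $\chi$ is nonincreasing along rays from $0$ and that $\lambda\chi$ has compact support in the chart. The map

$$(w,v)\mapsto\bigl(w,\ (1-(1-\delta)\lambda(w)\chi(v))\,v\bigr) \tag{3}$$

equals $(w,\delta v)$ where $\lambda\chi=1$. It belongs to $\mathcal D$ for $0<\delta\le1$, and its derivative is bounded independently of $\delta$. For $\delta=0$ we call it a *collapse* of $v$. A collapse is a $C^1$ limit of elements of $\mathcal D$. Therefore $\alpha\succ\Phi^*\alpha$ whenever $\Phi$ is a composition of collapses and elements of $\mathcal D$.

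**LEMMA 1.** *Let $\Phi_k:\Omega\to\Omega$ be smooth maps equal to the identity outside a fixed compact subset of a chart. If they converge uniformly to the identity and have uniformly bounded derivatives, then $[\Phi_k^*\alpha-\alpha]\to0$ for every form $\alpha$.*

*Proof.* By (A) and uniform approximation, we may assume that $\alpha=\langle A,dx\rangle$ in the chart, with $A$ smooth. Then

$$\Phi_k^*\alpha-\alpha-d\langle A,\Phi_k-x\rangle=\langle A\circ\Phi_k-A,\,d\Phi_k\rangle-\langle dA,\,\Phi_k-x\rangle ,$$

and the right side tends uniformly to zero. ∎

Call $z\in\Omega$ a *standard point* of $\alpha$ if $\alpha-x_1dx_2$ is exact in some chart centered at $z$.

**LEMMA 2.** *If $\alpha$ is not closed, then $\alpha\succ\alpha'$ for some form $\alpha'$ that has a standard point.*

*Proof. Step 1: two nearby loops.* In some chart there is a round disc, parallel to a coordinate plane, over whose boundary $\alpha$ has nonzero integral. Otherwise the local mollifications of $\alpha$ would be closed, and so would $\alpha$.

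Let $I(r)$ be the integral of $\alpha$ over the concentric circle of radius $r$. Since $I(r)\to0$ as $r\to0$, the function $I$ is not constant. So it fails to have derivative zero at some $r_0>0$. There are therefore $c>0$ and a sequence of nonzero numbers $\rho\to0$ with

$$|I(r_0+\rho)-I(r_0)|\ge c|\rho| .$$

The symbols $o(\cdot)$ below refer to this sequence and are uniform in the space variables.

Near the circle of radius $r_0$ use cylindrical coordinates $(\theta,y)\in(R/Z)\times Y$, where $Y$ is a small open cube centered at $0\in R^{n-1}$ and $y_1=r-r_0$. The coordinate $y_2$ exists because $n\ge3$. Write $\alpha=\alpha_\theta d\theta+\sum\alpha_i\,dy_i$ and put

$$f(\theta,y)=\int_0^\theta\bigl(\alpha_\theta(s,0)-I(r_0)\bigr)ds+\sum_i\int_\theta^{\theta+y_i}\alpha_i(s,0)\,ds .$$

This is a $C^1$ function on $(R/Z)\times Y$. All components of

$$\gamma=\alpha-I(r_0)\,d\theta-df$$

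vanish on the circle $y=0$.

For $0\le s\le1$ let $P(s)=\int_0^s\gamma_\theta(\theta,\rho e_1)\,d\theta$, and let $s_\rho$ maximize $|P|$. Then

$$|P(s_\rho)|\ge|P(1)|\ge c|\rho|.$$

The integrand is $o(1)$, so $s_\rho/|\rho|\to\infty$. Choose a smooth function $g$ on $R/Z$ with $|g|\le|\rho|$ and $|g'|\le2$, equal to $\rho$ on $[|\rho|,s_\rho-|\rho|]$ and to $0$ on $[s_\rho,1]$. For $0\le t\le1$ set

$$j(\theta,t)=(\theta,\,t\,g(\theta)e_1),\qquad j^*\gamma=A(\theta,t)\,d\theta+B(\theta,t)\,dt .$$

Then $A=o(1)$, $B=o(\rho)$ and $A(\theta,0)=0$.

Define $E(\theta)=\int_0^\theta A(s,1)\,ds$ for real $\theta$, and $\tau=E(1)$. On $[0,1]$ we have $E(s)=P(\min\{s,s_\rho\})+o(\rho)$. By the choice of $s_\rho$, this gives $|E|\le2|\tau|$ on $[0,1]$ for small $\rho$. Since $E(\theta)-\tau\theta$ is periodic, we obtain

$$\tau\to0,\qquad |\tau|\ge c|\rho|/2,\qquad |E(\theta)-\tau\theta|\le3|\tau|\quad(\theta\in R). \tag{4}$$

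*Step 2: oscillation between the loops.* Choose smooth 1-periodic functions $p,q$ such that $(p,q)$ runs once around the boundary of the unit square, with $\int_0^1pq'=1$. In particular, $p\in\{0,1\}$ wherever $q'\ne0$. Fix $M>1$ and put $N=1/(M\tau)$. By (4), $|N|\to\infty$ and $\rho N$ is bounded. From now on $p,q,p',q'$ are evaluated at $Ny_2$.

Write $y=(y_1,y')$. Take fixed collapses $\kappa_1$ of $y_1$ and $\kappa_2$ of $y'$, independent of $\theta$, such that on a smaller concentric cube $Y_0$

$$\kappa_1(\theta,y)=(\theta,0,y'),\qquad \kappa_2(\theta,y)=(\theta,y_1,0).$$

Let $\chi\in C_c^\infty(Y)$ equal $1$ on $Y_0$, and define

$$\Sigma(\theta,y)=(\theta,\ y+\chi(y)g(\theta)\,p\,e_1).$$

This map changes only $y_1$, by an amount whose $y_1$-derivative is $O(\rho)$. So $\Sigma\in\mathcal D$ for small $\rho$. It tends uniformly to the identity, and its derivative is bounded because $g'$ and $\rho N$ are bounded. Put $\Phi_0=\kappa_2\circ\Sigma\circ\kappa_1$ and $\bar\alpha=(\kappa_2\circ\kappa_1)^*\alpha$. Lemma 1, applied to $\kappa_2^*\alpha$, and (A) give

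$$[\Phi_0^*\alpha-\bar\alpha]=o(1). \tag{5}$$

Choose $a\in C_c^\infty(Y_0)$ equal to $y_1$ near $0$, and set

$$\vartheta=\theta+M\,a(y)\,q,\qquad \Phi(\theta,y)=\Phi_0(\vartheta,y).$$

The map $(\theta,y)\mapsto(\vartheta,y)$ belongs to $\mathcal D$, so $\alpha\succ\Phi^*\alpha$ by (D).

*Step 3: the limit.* The maps $\Phi$ and $\Phi_0$ agree unless $y\in\operatorname{supp}a$. For $y\in Y_0$ they equal $j(\vartheta,p)$ and $j(\theta,p)$, respectively. The part $I(r_0)d\theta+df$ of $\alpha$ contributes to $\Phi^*\alpha-\Phi_0^*\alpha$ the differential of the compactly supported function

$$I(r_0)(\vartheta-\theta)+f\circ\Phi-f\circ\Phi_0 .$$

For the remaining part, $NB=o(1)$ gives $\Phi^*\gamma=A(\vartheta,p)\,d\vartheta+o(1)$ over $Y_0$. Where $q'\ne0$, we have $A(\vartheta,p)=pA(\vartheta,1)$. Where $q'=0$, the form $d\vartheta$ is bounded, since $M$ is fixed, and both of these coefficients are $o(1)$. Thus

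$$\Phi^*\gamma=p\,dE(\vartheta)+o(1),\qquad\text{and likewise}\qquad \Phi_0^*\gamma=p\,dE(\theta)+o(1).$$

The function $u=E(\vartheta)-E(\theta)$ is well defined, of class $C^1$, and compactly supported in $(R/Z)\times Y_0$. By (4), $|Nu-aq|\le6/M$. Moreover,

$$p\,du=d(pu)-Nu\,p'\,dy_2 ,$$

and $-qp'$ has mean $1$. Using (C) and (5), we conclude that

$$[\Phi^*\alpha-\bar\alpha-a\,dy_2]\le c_1/M+o(1),$$

where $c_1$ does not depend on $M$. Let $\rho\to0$ and then $M\to\infty$. This gives $\alpha\succ\bar\alpha+a\,dy_2$.

Near the circle $y=0$ the last form is $\alpha_\theta(\theta,0)\,d\theta+y_1dy_2$. Its first term is locally exact, so every point of that circle is standard. ∎

**LEMMA 3.** *Suppose that $\alpha-c\,x_1dx_2$ is exact in a chart $W$, with $c\ne0$. Then $\alpha\succ\alpha+a\,dx_3$ for every $a\in C_c^\infty(W)$.*

*Proof.* Let $\chi\in C_c^\infty(W)$ equal $1$ on $\operatorname{supp}a$, and put

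$$u=\frac{2a}{cN}\cos(N^2x_3),\qquad v=\frac{\chi}{N}\sin(N^2x_3),\qquad \Phi(x)=x+ue_1+ve_2 .$$

The map $\Phi$ preserves $x_3$ and is uniformly $C^1$-close to the identity on the hyperplanes $x_3=\text{const}$. So $\Phi\in\mathcal D$ for large $N$. Up to the differential of a compactly supported function, $\Phi^*\alpha-\alpha$ equals

$$c(u\,dx_2-v\,dx_1+u\,dv)=2a\cos^2(N^2x_3)\,dx_3+O(1/N).$$

Now apply (C). ∎

The next lemma makes a distant standard point usable in a region where the form is exact.

**LEMMA 4.** *Let $Q$ be an open coordinate box whose closure lies in a chart. Suppose that $\alpha$ is exact on $Q$ and has a standard point $z\notin\bar Q$. Then $\alpha\succ\alpha+a\,dx_3$ for every $a\in C_c^\infty(Q)$.*

*Proof.* Let $Q$ be centered at $0$. Choose $t>0$ such that $te_1\notin\bar Q$ and the segment $[0,te_1]$ lies in the chart. The set $\Omega\setminus\bar Q$ is connected.

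We use the disc theorem [7, Chapter 8, Section 3]: two smooth embeddings of a closed $n$-disc in a connected $n$-manifold differ by a compactly supported diffeomorphism, provided that they have the same orientation when the manifold is orientable. Reversing the third standard coordinate if necessary, we obtain $\Psi\in\mathcal D$, supported outside $\bar Q$, that sends $te_1+x$ to the point with standard coordinates $x$, for all small $x$. Since $\Psi$ preserves $a\,dx_3$, we may replace $\alpha$ by $\Psi^*\alpha$. Thus we assume that $\alpha-x_1dx_2$ is exact near $te_1$.

Write $x=(x_1,v)$, and let $J$ be an open interval slightly larger than $[0,t]$. For small $r>0$ we use three maps.

- $C_{r,\delta}$ is a map (3) with cutoff $\lambda(x_1)\chi(v/r)$, equal to $(x_1,\delta v)$ on the tube $T_r=J\times\{|v|<r\}$. Its derivative is bounded independently of $r$ and $\delta$, and it moves points by $O(r)$.
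- $P_r\in\mathcal D$ is supported in $T_r$ and equals $x+te_1$ near $0$.
- $\Theta_\mu$ is a map (3) in all the variables, supported in $Q$ and equal to $\mu x$ on a fixed open box $Q'\supset\operatorname{supp}a$. We have $\|D\Theta_\mu\|\le c_2$ for $0<\mu\le1$.

Let $\varepsilon>0$. By Lemma 1, fix $r$ with $[C_{r,0}^*\alpha-\alpha]<\varepsilon$. On $T_r$ the form $C_{r,0}^*\alpha$ is a function of $x_1$ times $dx_1$, and so is exact. By (B),

$$[P_r^*C_{r,0}^*\alpha-\alpha]<\varepsilon .$$

Fix $\delta>0$ so small that this also holds with $C_{r,\delta}$ in place of $C_{r,0}$. Since $\alpha$ is exact on $Q$, (A) and (B) show that

$$\alpha'=(C_{r,\delta}\circ P_r\circ\Theta_\mu)^*\alpha$$

satisfies $[\alpha'-\alpha]\le c_2\varepsilon$ for every $\mu$.

For small $\mu$, the composite map equals $(t+\mu x_1,\delta\mu v)$ on $Q'$ and takes $Q'$ into a neighborhood of $te_1$ on which $\alpha-x_1dx_2$ is exact. Hence $\alpha'-\delta\mu^2x_1dx_2$ is exact on $Q'$. Lemma 3 gives $\alpha\succ\alpha'\succ\alpha'+a\,dx_3$. Let $\varepsilon\to0$. ∎

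*Proof of Theorem 1.* The relation $\succ$ preserves values on $\partial\Omega$. By Lemma 2 we may therefore assume that $\alpha$ has a standard point $z$. After adding to $\beta$ the differential of a compactly supported function, we may also assume that $\beta-\alpha$ vanishes at $z$.

Then $\beta-\alpha$ is a uniform limit of finite sums of forms $a\,dx_j$, each with $a$ smooth and compactly supported in a chart of $\Omega\setminus\{z\}$. Adding such a form leaves $z$ standard. By (A), after renumbering coordinates, it suffices to prove $\alpha\succ\alpha+a\,dx_3$.

Let $x'$ denote the coordinates other than $x_3$. Choose $\varphi\in C_c^\infty((-1,1)^{n-1})$ with $\sum_m\varphi(x'-m)=1$, the sum being over $m\in Z^{n-1}$. To the residue classes of $m$ modulo $3$ assign disjoint closed intervals $J_m\subset(0,1)$. Let $w_m$ be a smooth 1-periodic function of mean $1$, supported in $J_m+Z$, and let $W_m$ be a periodic primitive of $w_m-1$. These depend only on the class of $m$.

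For $L\ge1$ and small $\varepsilon>0$, put

$$b=a(x)\sum_m\varphi(x'/\varepsilon-m)\,w_m(Lx_3/\varepsilon)\,dx_3 .$$

Subtracting the differential of

$$\frac{\varepsilon}{L}\,a(x)\sum_m\varphi(x'/\varepsilon-m)\,W_m(Lx_3/\varepsilon)$$

shows that

$$[b-a\,dx_3]\le c_3/L, \tag{6}$$

with $c_3$ independent of $L$ and $\varepsilon$. The form $b$ is supported in the boxes

$$\varepsilon\bigl(m+[-1,1]^{n-1}\bigr)\times\frac{\varepsilon}{L}(J_m+l),\qquad m\in Z^{n-1},\ l\in Z .$$

These boxes are pairwise disjoint. For fixed $L$, they are the dilates by $\varepsilon$ of a fixed periodic family.

For each box that meets $\operatorname{supp}a$, collapse a slightly larger open box to its center. Use disjoint supports, and cutoffs that are dilates of fixed ones. The resulting map $\kappa_\varepsilon$ moves points by $O(\varepsilon)$, has derivative bounded independently of $\varepsilon$, and is the identity near $z$. By Lemma 1,

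$$[\kappa_\varepsilon^*\alpha-\alpha]\to0\qquad(\varepsilon\to0,\ L\text{ fixed}). \tag{7}$$

The form $\kappa_\varepsilon^*\alpha$ vanishes on each enlarged box. Applying Lemma 4 to these finitely many boxes in turn, we get

$$\alpha\succ\kappa_\varepsilon^*\alpha\succ\kappa_\varepsilon^*\alpha+b .$$

Let $\varepsilon\to0$ and then $L\to\infty$. By (6), (7) and (A), $\alpha\succ\alpha+a\,dx_3$. ∎

Neither nonclosedness nor the restriction $n\ge3$ can be dropped. If $\alpha$ is closed, so is every uniform limit of forms $\Phi^*\alpha+dh$. If $\Omega$ is a planar disc and $\alpha=x_1dx_2$, every such limit has nonnegative integral around each counterclockwise circle.

The use of rapid oscillations comes from Nash [8] and from Gromov's convex integration [9]; Lemma 3 is a direct instance of it. The results closest in spirit that we know are those of Laudenbach and Sikorav [10] and Polterovich [11]. They displace a compact non-Lagrangian submanifold of half dimension from itself by a Hamiltonian isotopy, under a topological condition on its normal bundle. In the next section, the graph of a form must instead be moved off the zero section, and the only motion allowed is translation by $dh$.

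## 3. A Variational Inequality with a Gradient Term

Let $\pi$ be the projection onto $S$. The set $\mathrm{SOL}(F)$ is the zero set of the natural map

$$x\mapsto x-\pi\bigl(x-F(\pi x)\bigr).$$

If this set is bounded, $\deg F$ denotes the Brouwer degree of the natural map on a large ball. The degree is unchanged by compactly supported perturbations of $F$. Near a solution in $\operatorname{int}S$, the natural map equals $F$.

We first remove the solutions on the boundary.

**LEMMA 5.** *If $\mathrm{SOL}(F)$ is bounded, there is $h\in C_c^\infty(R^n)$ such that $\mathrm{SOL}(F+\nabla h)$ is a compact subset of $\operatorname{int}S$.*

*Proof.* After a translation, $S$ contains a ball of radius $r$ about $0$. Hence $\langle\nu,x\rangle\ge r|\nu|$ for $\nu\in N_S(x)$. Choose $L>0$ with $Lr>|\langle F(x),x\rangle|$ on $\mathrm{SOL}(F)$, and a nonnegative $\chi\in C_c^\infty(R^n)$ equal to $1$ near $\mathrm{SOL}(F)$.

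Let $d_\varepsilon$ be the distance to $(1-\varepsilon)S$, and define the $C^1$ function

$$h_\varepsilon(x)=L\chi(x)\int_0^{d_\varepsilon(x)}\min\{1,s/(\varepsilon r)\}\,ds .$$

On $\partial S$ we have $\varepsilon r\le d_\varepsilon(x)\le\varepsilon|x|$. Thus, for $x\in\partial S\cap\operatorname{supp}\chi$,

$$\nabla h_\varepsilon(x)=L\chi(x)\nu_\varepsilon+O(\varepsilon),$$

where $\nu_\varepsilon$ is a unit outward normal to $S$ at a point within $O(\varepsilon)$ of $x$.

All solutions for $F+\nabla h_\varepsilon$ lie in $\operatorname{supp}\chi$. Suppose that there is one on $\partial S$ for each $\varepsilon$ in a sequence tending to zero. Since $N_S$ has closed graph, a subsequence gives in the limit

$$F(x)+L\chi(x)\nu+\nu'=0,\qquad \nu,\nu'\in N_S(x),\quad|\nu|=1 .$$

Then $x\in\mathrm{SOL}(F)$, so $\chi(x)=1$ and $\langle F(x),x\rangle\le-Lr$. This contradicts the choice of $L$.

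Hence some $h_\varepsilon$ gives no boundary solution. By compactness, the same holds for a sufficiently fine mollification of it. ∎

**THEOREM 2.** *Let $S\subset R^n$, $n\ge3$, be closed and convex with nonempty interior. Let $F:S\to R^n$ be continuous and not a gradient, and let $\mathrm{SOL}(F)$ be bounded.*

(i) *$\mathrm{SOL}(F+\nabla h)$ is nonempty for every $h\in C_c^\infty(R^n)$ if and only if $\deg F\ne0$.*

(ii) *Suppose also that $F$ is $C^1$ in $\operatorname{int}S$. Let $z_1,\dots,z_k$ be distinct interior points, and let $s_1,\dots,s_k\in\{-1,1\}$ have sum $\deg F$. Then there is $h\in C_c^\infty(R^n)$ such that*

$$\mathrm{SOL}(F+\nabla h)=\{z_1,\dots,z_k\},\qquad \operatorname{sign}\det D(F+\nabla h)(z_i)=s_i .$$

*Proof.* (i) Nonzero degree gives a solution for every $h$. Conversely, let $\deg F=0$. Adding a gradient leaves $F$ a nongradient, so by Lemma 5 we may assume that $\mathrm{SOL}(F)$ is a compact subset of $\operatorname{int}S$.

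Since $\operatorname{int}S$ is convex, the form $\alpha=\langle F,dx\rangle$ is not closed there. Choose a bounded connected open set $\Omega$ with smooth boundary such that $\bar\Omega\subset\operatorname{int}S$, $\mathrm{SOL}(F)\subset\Omega$, and $\alpha$ is not closed in $\Omega$. The Brouwer degree of $F$ on $\Omega$ is $\deg F=0$.

By Hopf's extension theorem [7, Chapter 5, Section 1], a map $\partial\Omega\to R^n\setminus\{0\}$ of total degree zero extends to a nowhere zero map on $\bar\Omega$. So there is a nowhere zero form $\beta$ that agrees with $\alpha$ on $\partial\Omega$. Theorem 1, with $\varepsilon<\min|\beta|$, gives $\Phi$ and $h_0$ such that $\Phi^*\alpha+dh_0$ has no zero. Then $\alpha+dh$ has no zero in $\bar\Omega$, where $h=h_0\circ\Phi^{-1}\in C_c^\infty(\Omega)$. Outside $\Omega$ the problem is unchanged, so $\mathrm{SOL}(F+\nabla h)$ is empty.

(ii) Apply Lemma 5 again. Then add the gradient of a smooth function, compactly supported in $\operatorname{int}S$, that has gradient $-F(z_i)$ and Hessian $T\operatorname{diag}(s_i,1,\dots,1)$ at each $z_i$. For large $T$, each $z_i$ becomes a nondegenerate zero of index $s_i$.

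Choose $\Omega$ as in (i), and remove from it small disjoint closed balls about the $z_i$ that contain no other zeros. If the balls are small enough, the remaining open set is connected and the form is still not closed in it. The degree on this set is $\deg F-\sum s_i=0$. The argument of (i) removes all the zeros in it. ∎

In particular, under the hypotheses of (ii), exactly $|\deg F|$ nondegenerate solutions can be attained. Theorem 2 also applies to the variational-like inequality of [1], with $\eta(u,x)$ in place of $u-x$, whenever at each $x$ the vectors $\eta(u,x)$, $u\in S$, generate the tangent cone of $S$. The two problems then have the same solutions.

## 4. Generalized Complementarity Problem

Let $K$ be a closed convex cone with nonempty interior. Let $G:K\to R^n$ be continuous and positively homogeneous of some positive degree. As usual, $G$ has the $R_0$ property if $\mathrm{SOL}(G)=\{0\}$. By normalization and the closedness of the graph of $N_K$, this property implies

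$$\operatorname{dist}\bigl(0,G(x)+N_K(x)\bigr)\to\infty\qquad(|x|\to\infty,\ x\in K). \tag{8}$$

For a polytope $C$, let $\sigma_C(\xi)=\max_{c\in C}\langle c,\xi\rangle$. To treat the terms $V=\partial\sigma_C$, we adjoin a fixed linear block:

$$\hat K=K\times R^n_+\times R^n_+\times R_+,\qquad \hat G(x,u,v,t)=(G(x),\ u+3v,\ 3u+v,\ t). \tag{9}$$

The added block is symmetric and strictly copositive, and it is not coupled to $x$.

**LEMMA 6.** *Suppose that $G$ has the $R_0$ property and that $\mathrm{SOL}(G+\nabla\psi)$ is empty for some $\psi\in C_c^\infty(R^n)$. Then $\mathrm{SOL}(\hat G+\partial\sigma_C)$ is empty for some polytope $C\subset R^{3n+1}$.*

*Proof.* Let $H$ be the map (9) with the variable $t$ omitted. It satisfies (8), because each of its blocks does. We first construct a convex Lipschitz function $f$ with $\mathrm{SOL}(H+\partial f)$ empty.

Take $L>\max|\nabla\psi|$. Choose $r$ so that $(-r,r)^n$ contains $\operatorname{supp}\psi$ and every $x\in K$ at which the distance in (8) is at most $L$. Choose $\lambda>0$ with $\lambda^2\ge\max\|\nabla^2\psi\|$. Put $\ell=\lambda r$, and let $\Pi$ be the projection onto the cube $[-\ell,\ell]^n$. Define

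$$k(z)=\tfrac12|z|^2-\tfrac12|z-\Pi z|^2+\psi(z/\lambda).$$

Its gradient $\Pi z+\lambda^{-1}\nabla\psi(z/\lambda)$ is bounded. It is convex in the open cube by the choice of $\lambda$, and locally convex outside the support of $\psi(\cdot/\lambda)$. Hence $k$ is convex. With $z=u-v$, put

$$f(x,u,v)=L|x-z/\lambda|+k(z)-2\ell\sum_i(u_i+v_i).$$

Suppose that $(x,u,v)\in\mathrm{SOL}(H+\partial f)$. Then there is a vector $p$ with

$$|p|\le L,\qquad\langle p,x-z/\lambda\rangle=L|x-z/\lambda|,\qquad 0\in G(x)+p+N_K(x), \tag{10}$$

such that

$$0\le u\perp a+b\ge0,\qquad 0\le v\perp a-b\ge0,$$

where $a_i=2(u_i+v_i-\ell)$ and $b=\nabla k(z)-z-p/\lambda$.

These inequalities give $a_i\ge0$, that is, $u_i+v_i\ge\ell$. There are three cases for each $i$.

- If $u_i,v_i>0$, then $a_i=b_i=0$ and $|z_i|<\ell$.
- If $v_i=0$, then $z_i\ge\ell$ and $b_i=-2(z_i-\ell)$.
- If $u_i=0$, then $z_i\le-\ell$ and $b_i=-2(z_i+\ell)$.

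Thus $b=-2(z-\Pi z)$, which gives

$$p=\nabla\psi(z/\lambda)+\lambda(z-\Pi z).$$

By (10), $\lambda x$ lies in the cube, so $\langle z-\Pi z,\lambda x-z\rangle\le0$. Taking the inner product of $p$ with $x-z/\lambda$ now gives

$$L|x-z/\lambda|\le(\max|\nabla\psi|)\,|x-z/\lambda| .$$

Therefore $z=\lambda x$ and $p=\nabla\psi(x)$. By (10), $x\in\mathrm{SOL}(G+\nabla\psi)$, a contradiction.

Unsolvability is stable in the following sense. If convex functions $f_j$ have a common Lipschitz constant and converge pointwise to $f$, then $\mathrm{SOL}(H+\partial f_j)$ is empty for large $j$. Otherwise the solutions would be bounded by (8), and a limit point would solve the problem for $f$.

Taking maxima of finitely many supporting affine functions, we may therefore assume that

$$f(\xi)=\max_{1\le i\le m}(\langle c_i,\xi\rangle+d_i),\qquad \xi=(x,u,v).$$

Let $C_T$ be the convex hull of the points $(c_i,\ d_i/T-T)$. Suppose that $(\xi,t)$ solves the problem for $\hat G+\partial\sigma_{C_T}$. For large $T$, the last complementarity condition gives $t=T-\bar d/T$, where $\bar d$ is a convex combination of the $d_i$. The other conditions say that $\xi\in\mathrm{SOL}(H+\partial f_T)$, where

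$$f_T=\max_i\bigl(\langle c_i,\cdot\rangle+(t/T)\,d_i\bigr).$$

Since $t/T\to1$ as $T\to\infty$, stability excludes this for large $T$. ∎

**THEOREM 3.** *Let $K\subset R^n$, $n\ge3$, be a closed convex cone with nonempty interior. Let $G:K\to R^n$ be continuous, positively homogeneous of positive degree, and not a gradient. The following are equivalent:*

(a) *$G$ has the $R_0$ property and $\deg G\ne0$;*

(b) *$\mathrm{SOL}(G+V)$ is nonempty and bounded for every admissible $V$;*

(c) *$\mathrm{SOL}(G+\nabla h)$ is nonempty and bounded for every $h\in C_c^\infty(R^n)$;*

(d) *$\mathrm{SOL}(\hat G+\partial\sigma_C)$ is nonempty and bounded for every polytope $C\subset R^{3n+1}$.*

*Proof.* Assume (a), and let $V$ be admissible. By Cellina's approximation theorem [12, Chapter 1], there are continuous maps $v_j$, with values in the convex hull of the range of $V$, whose graphs lie within $1/j$ of the graph of $V$. By (8), the solutions for $G+V$ and for $G+sv_j$, $0\le s\le1$, lie in one ball. Hence $\deg(G+v_j)=\deg G\ne0$. A limit point of the resulting solutions solves the problem for $G+V$. This proves (b), and (b) implies (c).

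The added block in (9) is joined to the identity by a segment of strictly copositive matrices, so it has degree $1$. Thus, under (a), $\hat G$ satisfies (8) and $\deg\hat G=\deg G$. The same argument proves (d).

Conversely, assume (c) or (d). Taking $h=0$ or $C=\{0\}$ shows that the cone $\mathrm{SOL}(G)$ is bounded, so $G$ has the $R_0$ property. If $\deg G=0$, then (c) fails by Theorem 2, and (d) fails by Theorem 2 and Lemma 6. ∎

The sufficiency of (a) is the familiar degree argument; compare [5, Theorem 3.1] and [6]. The new assertions are (c) ⇒ (a) and (d) ⇒ (a). For nongradient maps, they show that solvability for these special terms already forces the full conclusion of [1, Theorem 7]. We do not assert that the auxiliary block in (d) can be omitted.

## 5. Applications

A linear map is a gradient exactly when its matrix is symmetric. Theorems 2 and 3 therefore give the following meaning to the degree used in linear complementarity theory.

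**COROLLARY 1.** *Let $A$ be a nonsymmetric $R_0$-matrix of order $n\ge3$. The problem*

$$0\le x\perp Ax+\nabla h(x)\ge0$$

*is solvable for every $h\in C_c^\infty(R^n)$ if and only if $\deg A\ne0$. For some such $h$ it has exactly $|\deg A|$ solutions, all interior and nondegenerate.*

The next example shows that gradients must be excluded from Theorems 2 and 3. It also shows that an existence theorem of mountain pass type can fail under an arbitrarily small loss of symmetry.

**EXAMPLE 1.** On $K=R^3$ let

$$g(x)=x_3(x_3^2-x_1^2-x_2^2),\qquad G_\varepsilon(x)=\nabla g(x)+\varepsilon(x_2^2,0,0).$$

Explicitly,

$$G_\varepsilon(x)=(-2x_1x_3+\varepsilon x_2^2,\ -2x_2x_3,\ 3x_3^2-x_1^2-x_2^2).$$

Its only zero is the origin. It is an even map in odd dimension, so its degree is zero.

Let $h\in C_c^\infty(R^3)$. The function $g+h$ is bounded on the plane $x_3=0$. It tends to $-\infty$ along the rays through $(0,0,-1)$ and $(2,0,1)$, which lie on opposite sides of that plane. Since $|\nabla(g+h)|\to\infty$ at infinity, the Palais–Smale condition holds, and the mountain pass theorem [13] gives a critical point. Thus $G_0+\nabla h$ has a zero for every $h$.

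For every $\varepsilon\ne0$, however, $G_\varepsilon$ is not a gradient. By Theorem 2 there is $h\in C_c^\infty(R^3)$ for which $G_\varepsilon+\nabla h$ has no zero.

Finally, Theorem 1 applies with empty boundary.

**COROLLARY 2.** *Let $X$ be a compact connected smooth manifold without boundary, of dimension at least three, and let $\alpha$ be a continuous 1-form on $X$ that is not closed. There is a smooth $h$ with $\alpha+dh$ nowhere zero if and only if $\chi(X)=0$. In particular, if $\chi(X)=0$, every smooth exact 2-form that is not identically zero has a nowhere vanishing primitive.*

*Proof.* By the theorems of Poincaré and Hopf, a nowhere zero form $\beta$ exists exactly when $\chi(X)=0$. In that case Theorem 1, with $\Omega=X$, makes $\Phi^*\alpha+dh_0$ nowhere zero. Take $h=h_0\circ\Phi^{-1}$. For the last assertion, apply this to any smooth primitive. ∎

By contrast, a smooth closed 1-form without zeros exists only if $X$ fibers over the circle [14].
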